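# The Tradeoff Between Stages and Tests in Graph-Constrained Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the exact identification of up to $k\le n/2$ defective vertices of a connected $n$-vertex graph by noiseless tests on connected pools, performed in $s$ stages. With unlimited adaptivity the optimal number of tests is $\Theta(f+k\log(n/k))$, where $f$ is the largest number of components left by deleting fewer than $k$ vertices. We show that $s$ stages and $f+O(sk(n/k)^{1/\lceil s/2\rceil})$ tests suffice on every such graph, for every defective set. Hence $O(\log(n/k))$ stages attain the fully adaptive optimum up to an absolute constant, and paths require that many. For $s\ge2$, we also obtain the bound $f+O(k\log(n/k)+sk\,\xi^{1/\lfloor s/2\rfloor})$, where $\xi$ is a routing congestion that on regular graphs is at most a constant times the mixing time. In particular, two stages and $O(k\log n)$ tests suffice on bounded-degree expanders, although one stage needs $n$ tests once $k$ exceeds the maximum degree. For fixed $s$ and all $k>s$, both exponents are optimal in the worst case over graphs (the second in the range $\xi\le\sqrt{n/k}$), even for randomized algorithms and with any constant in front of $f$. Finally, we construct instances on which two stages need $\Omega(n)$ tests while three stages need $o(n)$.**

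***Index Terms*—Adaptive algorithms, crown decomposition, graph constraints, group testing, mixing time.**

## I. Introduction

A GROUP test reports whether a chosen set of items, called a pool, contains a defective item. When every pool is allowed, very little adaptivity is needed. Two stages of parallel tests identify up to $k$ defectives among $n$ items with $O(k\log(n/k))$ tests, which is the order achieved by the best sequential procedure [4]. In network tomography and related applications, the items are the vertices of a graph and a test follows a walk, so a pool must be connected. A defective vertex can then cut other vertices off from the pools that would have cleared them.

Sihag, Tajer, and Mitra [1] asked how much a few stages help under this constraint. Their two-stage design is based on a random walk with mixing time $\varpi$ whose stationary probabilities differ by a factor of at most $\pi_{\mathsf{ratio}}$. It uses $O(\varpi^2\pi_{\mathsf{ratio}}\,k\log(n/k))$ tests, and it requires $k$ to be smaller than the minimum degree by a factor of at least the order of $\varpi^2\pi_{\mathsf{ratio}}$. Slowly mixing graphs are handled in [1] by assuming a community structure.

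Three questions remain. How many stages are needed to match a sequential procedure on an arbitrary graph? Must the mixing time multiply the unconstrained number of tests? Must $k$ be smaller than the degree? This paper answers all three.

### A. Related Literature

*Adaptivity:* Without pooling constraints, repeated subdivision gives $s$-stage procedures with $O(sk(n/k)^{1/s})$ tests [6]. Generalized binary splitting uses $k\log_2(n/k)+O(k)$ sequential tests [5]. Selector matrices give the optimal order in two stages [4].

*Pooling constraints:* Non-adaptive designs were developed for defective edges in [7], [8], and for both edges and vertices in [2]. Their general guarantees bound $k$ in terms of connectivity, expansion, or degree.

Besides [1], the closest work is that of Karbasi and Zadimoghaddam [3]. They give a sequential algorithm that is within a factor of two of optimal on every graph, so order-optimality with unlimited adaptivity is known. They also give an $s$-stage scheme that uses $O(skn^{1/s})$ tests *on average for uniformly distributed defectives*. Our guarantees hold for every defective set, and the worst-case exponent turns out to be different.

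*Tools:* Our upper bounds rely on the balanced crown decomposition of Casel *et al.* [9], which was developed for graph partitioning and kernelization. Joining the members of a pool through a connected backbone is an idea from [7], [10]. Routing through a random vertex goes back to Valiant and Brebner [11], and our union bound is of the kind used for selectors. The graph in Theorem 6 uses concentration of measure in the manner of Bollobás and Erdős [12].

### B. Contributions

Write $N=n/k$. Let $f$ be the fragmentation number and $\xi$ the congestion of the graph (Definitions 3 and 4). For $s\ge 2$, the optimal number $T_s$ of noiseless connected tests in $s$ stages satisfies

$$T_s\le f+O\Big(k\log N+sk\min\big\{N^{1/\lceil s/2\rceil},\ \xi^{1/\lfloor s/2\rfloor}\big\}\Big)\tag{1}$$

on every connected graph (Theorems 1 and 3). The terms $f$ and $k\log N$ are necessary on every graph, even with unlimited adaptivity. The last term is the price of having only $s$ stages. For fixed $s<k$, neither of its exponents can be lowered (Theorem 4).

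It follows that $O(\log N)$ stages always match full adaptivity up to a constant factor. In two stages, $O(k\log N+k\varpi\pi_{\mathsf{ratio}})$ tests suffice, with no condition relating $k$ to the degrees.

Three further results refine (1). Theorem 2 lowers the coefficient of $k\log_2N$ to $1+\epsilon$, still in $O(\log N)$ stages for fixed $\epsilon$. Theorem 5 determines the worst-case dependence on $f$ up to constants when $k>s$ are fixed. Theorem 6 gives instances on which two stages save only a constant factor over individual testing, although $f=O(k)$ and $k=o(n)$.

## II. Preliminaries

Let $G=(V,E)$ be a connected graph on $n$ vertices. The defective set $\mathcal K\subseteq V$ is arbitrary subject to $|\mathcal K|\le k$, where $1\le k\le n/2$. We set $N\triangleq n/k$, write $\log$ for the binary logarithm, and let $c(X)$ be the number of components of $G-X$.

*Definition 1 (Pool):* A pool is a nonempty set of vertices that induces a connected subgraph. Its test is positive if it meets $\mathcal K$ and negative otherwise.

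Pools are exactly the vertex sets of walks. This is the model of [3], and it contains the pools generated by the algorithms of [1], [2]. Definition 6 of [1] mentions induced paths and cycles, but the walks used there are not so restricted.

*Definition 2 (Stages):* An $s$-stage algorithm submits at most $s$ batches of pools, each chosen using the outcomes of earlier batches, and then outputs $\mathcal K$. We denote by $T_s$ the smallest worst-case total number of tests of a deterministic, always correct, $s$-stage algorithm. $T_\infty$ is the same quantity with no limit on stages.

*Definition 3 (Fragmentation number):* $f\triangleq\max\{c(X):X\subseteq V,\ |X|<k\}$.

*Lemma 1:* $T_\infty\ge\max\{f,\ k\log N\}$.

*Proof:* There are at least $\binom nk\ge N^k$ inputs, which gives the second bound. For the first, run an algorithm on $\mathcal K=X$ with $|X|<k$. Every $v\notin X$ must lie in a negative pool, since otherwise $X\cup\{v\}$ produces the same outcomes. Each negative pool lies inside one component of $G-X$. □

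## III. Graph-Constrained Pooling

### A. Connected Partitions

Multi-stage testing usually divides the population into groups of similar size. A graph need not have such a partition into connected sets. The following result shows that a small set of vertices accounts for every obstruction.

*Lemma 2 (Balanced crown decomposition [9, Definition 6 and Theorem 7]):* Let $\Gamma$ be a graph with positive integer vertex weights, and let $\Lambda$ be a positive integer such that every component has weight at least $\Lambda$. In polynomial time, the vertices can be partitioned into a set $H$ of *heads*, a *crown* $C$, and connected *parts* of weight in $[\Lambda,3\Lambda]$, such that:

1) every component of $\Gamma[C]$ has weight less than $\Lambda$, and all its outside neighbors are heads;
2) these components can be assigned to adjacent heads so that every head, together with its assigned components, has weight at least $\Lambda$.

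In particular, the number of heads plus the number of parts is at most the total weight divided by $\Lambda$.

### B. Routing Over the Graph

*Definition 4 (Congestion):* A routing consists of a random vertex $y$, called the sink, and a random walk $\gamma_v$ from $v$ to $y$ for every $v\in V$. The walks may have any distribution. The congestion of the routing is

$$\max_{x\in V}\ \sum_{v\in V}\mathbb P(\gamma_v\text{ visits }x).$$

We denote by $\xi\in[1,n]$ the smallest congestion of a routing.

Consider a Markov chain $\Pi$ that moves along the edges of $G$ or stays in place, with a positive stationary distribution $\pi$. Let $\pi_{\mathsf{ratio}}\triangleq\pi_{\max}/\pi_{\min}$. Let $\varpi$ be a positive integer with $|\Pi^{\varpi}(v,y)-\pi_y|\le\pi_{\min}/2$ for all $v,y$. This is the accuracy required by the analysis in [1, Appendix D].

*Lemma 3 (Congestion and mixing):* $\xi\le2(\varpi+1)\pi_{\mathsf{ratio}}$.

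*Lemma 4 (Clusters):* Let $\lambda=\lceil2\xi\rceil+2$. If $n\ge\lambda$, then $V$ can be partitioned into connected sets, called *clusters*, with sizes in $[\lambda,3\lambda]$.

*Proofs:* See Appendix C. □

## IV. Algorithms and Main Results

Our algorithms maintain a *state* $(D,U)$ of disjoint sets with $D\subseteq\mathcal K\subseteq D\cup U$. The vertices of $D$ are known defectives and those of $U$ are *suspects*. The initial state is $(\varnothing,V)$. An algorithm halts as soon as $|D|=k$ or $U=\varnothing$.

### A. Arbitrary Graphs

The basic step takes two stages. The first finds out which heads are safe to use as connectors, and the second uses them. The weights keep the number of suspects in each pool small, while cleared vertices remain available for connectivity. The parameter $\ell_0$ equals $n$ except in Remark 4.

**Algorithm 1: Refinement Phase With Integer Scale $\lambda\ge1$.**

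1. Give each vertex of $G-D$ weight $\lambda+\ell_0$ if it is a suspect, and weight $\lambda$ otherwise. Set $\Lambda=\lambda\ell_0$. Apply Lemma 2 to the components of weight at least $\Lambda$, and add the other components to the crown. Call the crown components that meet $U$ *pieces*.
2. *First stage.* Test every part, and test every head alone. Add the positive heads to $D$, and halt if $|D|=k$.
3. Attach each piece that is adjacent to a negative head to one such head. For each negative head, greedily bundle its pieces into groups of weight less than $2\Lambda$, all but at most one of weight at least $\Lambda$.
4. *Second stage.* Test each group together with its head. Test each unattached piece alone.
5. Remove from $U$ the vertices of $D$ and of all negative pools.

A negative test of an unattached piece is called *closing*. A positive pool, other than the test of a single head, is called *active*.

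*Lemma 5 (Refinement):* Let $\kappa=k-|D|$ at the start of a phase.

1) The phase makes at most $3|U|/\lambda+3n/\ell_0+\kappa$ non-closing tests. All its pools have at most $3\ell_0$ vertices.
2) If the phase is completed, the active pools cover the remaining suspects. Each contains at most $3\lambda$ suspects and no vertex of $D$. No two share a defective, so there are at most $\kappa$ of them.
3) All phases of a run together make at most $\min\{f,c(\mathcal K)\}$ closing tests.

*Theorem 1 (Arbitrary graphs):* Let $s\ge1$ and $q=\lceil s/2\rceil$. A deterministic polynomial-time $s$-stage algorithm identifies every $\mathcal K$ using at most

$$\min\{f,c(\mathcal K)\}+22\,qk\,N^{1/q}\tag{2}$$

tests.

*Proofs:* See Appendix A. □

Taking $q=\lceil\log N\rceil$ and using Lemma 1 gives $T_\infty=\Theta(f+k\log N)$. The coefficient of $k\log N$ can be brought close to that of the counting bound.

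*Theorem 2 (Counting bound):* For every $\epsilon\in(0,1/2]$, a deterministic algorithm with $O(\log(1/\epsilon)\log(N/\epsilon))$ stages identifies every $\mathcal K$ using at most $f+(1+\epsilon)k\log N+O(k)$ tests. The implied constants are absolute.

*Proof:* See Appendix B. □

### B. Graphs With Small Congestion

When $\xi$ is small, a single filtration stage replaces most of the refinement phases. Fix a routing of congestion $\xi$ and the clusters of Lemma 4.

**Algorithm 2: Drawing a Filtration Pool.**

1. Draw the sink $y$.
2. Select each cluster independently with probability $1/(6k)$.
3. Independently for each selected cluster $Z$, draw a uniform $v\in Z$ and then draw $\gamma_v$ from its conditional distribution given $y$. The *probe* of $Z$ consists of $Z$ and the vertices of $\gamma_v$.
4. Return the union of the probes, which is connected through $y$. An empty union is not tested and counts as negative.

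*Lemma 6 (Filtration):* There is a family of at most $141\,k\ln(eN)$ pools such that, for every $\mathcal K$, at most $60k\xi$ vertices lie in no negative pool.

*Theorem 3 (Small congestion):* Let $s\ge2$ and $q=\lfloor s/2\rfloor$. Then

$$T_s\le f+141\,k\ln(eN)+22\,qk\,(60\xi)^{1/q}.\tag{3}$$

Moreover,

$$T_2\le141\,k\ln(eN)+60k\xi=O(k\log N+k\varpi\pi_{\mathsf{ratio}}).\tag{4}$$

*Proofs:* See Appendix C. □

*Remark 1 (Comparison with random-walk pooling):* The algorithm behind (4) consists of filtration followed by individual tests, like that of [1, Theorem 1]. The factor $\varpi^2\pi_{\mathsf{ratio}}$ on $k\log N$ is replaced by an additive term, and the degree condition disappears. The saving comes from using one walk to connect a whole cluster. Our pools may be larger than those of [1].

*Corollary 1 (Matching full adaptivity):*

1) On every connected graph, $O(\log\min\{N,2\xi\})$ stages and $O(T_\infty)$ tests suffice.
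2) If $\xi\le(\log N)^a$ for a positive integer $a$, then $T_{2a}=O(aT_\infty)$.
3) On the path, $T_s=O(T_\infty)$ requires $s=\Omega(\log N)$.

*Proof:* For 1), use (3) with $q=\lceil\log(60\xi)\rceil$ if $60\xi\le N$, and use (2) with $q=\lceil\log N\rceil$ otherwise. For 2), use (3) with $q=a$. In both cases compare with Lemma 1. Part 3) is proved in Appendix D. □

### C. Lower Bounds

*Theorem 4 (Both exponents are optimal):* Fix $s\ge1$ and $A\ge1$. There are $c_0,N_0>0$, depending only on $s$ and $A$, such that the following hold whenever $k>s$ and $N\ge N_0$.

1) Some tree on $n$ vertices has $T_s\ge Af+c_0\,kN^{1/\lceil s/2\rceil}$.
2) If $s\ge2$ and $N_0\le x\le\sqrt N$, some connected graph on $n$ vertices has $\xi\le x$ and $T_s\ge Af+c_0\,k\,x^{1/\lfloor s/2\rfloor}$.

Both bounds also hold for the worst-case expected number of tests of randomized $s$-stage algorithms that succeed with probability at least $3/4$ on every input.

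*Proof:* See Appendix D. □

*Remark 2 (Why stages come in pairs):* A defective cut vertex conceals which of its branches contains further defectives, and a whole stage can be spent finding that branch. The construction repeats this obstacle at every scale by placing defectives behind one another. This explains the difference from the average-case exponent $1/s$ of [3].

The trees in Theorem 4 have large fragmentation numbers. To describe the dependence on $f$, define

$$\Psi_s(F)\triangleq\min\Big\{(nF^ik^j)^{1/(i+j+1)}:\ i,j\in\mathbb Z_{\ge0},\ i+2j=s-1\Big\}.$$

*Theorem 5 (Dependence on fragmentation):* Let $k>s$ and let $F\in[3k,n]$ be an integer. The maximum of $T_s$ over connected $n$-vertex graphs with $f\le F$ is

$$\Omega\big((F+\Psi_s(F))/s\big)\qquad\text{and}\qquad O\big(F+s\,\Psi_s(F+k^3)\big).$$

For fixed $s$, it is therefore $\Theta(F+\Psi_s(F))$ if $k$ is fixed or $F\ge k^3$.

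*Proof:* See Appendix E. □

*Theorem 6 (Two stages can fail):* There is an infinite sequence of instances $(G,k)$ with $f\le5k$ and $N=2^{\Theta((\log n)^{1/3})}$ for which $T_2\ge n/150$. On these instances $T_3=O(n/\sqrt N)=o(n)$.

*Proof:* See Appendix F. □

*Remark 3 (The term $k^3$):* Since $\Psi_2(F)=\sqrt{nF}$, Theorem 6 shows that $k^3$ cannot be replaced by $O(k)$ in Theorem 5.

### D. Pooling Capacity and Inhibitors

*Remark 4 (Pooling capacity):* Suppose that pools may contain at most $\ell\ge3$ vertices. Take $\ell_0=\lfloor\ell/3\rfloor\ge\ell/5$ in Algorithm 1. By Lemma 5, the bound (2) then holds with an additional $15qn/\ell$ tests. At least $n/\ell$ tests are necessary, as the input $\mathcal K=\varnothing$ shows.

*Remark 5 (Inhibitors):* In the model of [1], a pool containing any of up to $r$ inhibitors returns a third, recognizable outcome. Treat this outcome as positive and replace $k$ by $k+r\le n/2$, also in the definitions of $f$ and $N$. The algorithms of Theorems 1 and 3 test every item that they report alone, so they also distinguish inhibitors from defectives. Thus two stages and $O((k+r)(\log\frac n{k+r}+\xi))$ tests suffice, where [1] uses four stages. This argument does not cover inhibitors that silently make a test negative.

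## V. Examples

*Expanders:* On a family of bounded-degree expanders, the lazy random walk has $\varpi=O(\log n)$ and $\pi_{\mathsf{ratio}}=O(1)$. By (4), $T_2=O(k\log n)$, which is order-optimal for $k\le n^{1-\delta}$ with fixed $\delta>0$. In contrast, $T_1=n$ once $k$ exceeds the maximum degree. Indeed, when all neighbors of $v$ are defective, only the pool $\{v\}$ reveals the state of $v$.

*Vertex-transitive graphs:* Choose a uniform sink and uniformly random shortest paths. All vertices then carry the same expected load, so $\xi\le\operatorname{diam}(G)+1$. The hypercube therefore has $T_2=O(k\log n)$.

*Graphs with bottlenecks:* Every $k$-vertex-connected graph has $f=1$, however slowly it mixes. Three stages need only $O(\sqrt{nk})$ tests. For fixed $\epsilon$, $O(\log N)$ stages need only $(1+\epsilon)k\log N+O(k)$ tests. No community structure has to be supplied.

## VI. Conclusions

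For noiseless tests on connected pools, logarithmically many stages match full adaptivity up to a constant factor on every connected graph. A bounded number of stages suffices when the congestion is polylogarithmic in $n/k$. For a fixed number $s<k$ of stages, the excess cost has exponent $1/\lceil s/2\rceil$ in $n/k$ and $1/\lfloor s/2\rfloor$ in the congestion. These exponents are sharp in the worst case over graphs. We have not determined $T_s$ for each individual graph, and Theorem 5 leaves a gap when $k$ grows and $F=o(k^3)$.

## Appendix A: Proofs of Lemma 5 and Theorem 1

*Proof of Lemma 5:* Every tested set is connected. The total weight is at most $B\Lambda$, where $B=|U|/\lambda+n/\ell_0$. The first stage makes at most $B$ tests. There are at most $B+|H|\le2B$ groups, and at most $\kappa$ unattached pieces are positive. This gives the count in 1).

A set of weight at most $3\Lambda$ has at most $3\ell_0$ vertices and at most $3\lambda$ suspects. A group has fewer than $2\ell_0$ vertices and fewer than $2\lambda$ suspects, so the same bounds hold after its head is added.

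Every suspect is a head or lies in a part or a piece. Heads are resolved in the first stage, so every remaining suspect lies in an active pool. Active pools avoid $D$ and intersect one another only in negative heads. This proves 1) and 2).

For 3), let $Q$ be the pool of a closing test. All outside neighbors of $Q$ belong to the current $D$, and $Q\cap\mathcal K=\varnothing$. Hence $Q$ is a component of $G-X$ whenever $D\subseteq X\subseteq\mathcal K$. It contains a suspect before the phase and none afterwards, so distinct closing tests have distinct pools. Taking $X=\mathcal K$ bounds their number by $c(\mathcal K)$. Now take $X$ to be the set $D$ at the last closing test. This set has fewer than $k$ elements, so their number is also at most $f$. □

*Lemma 7 (Completion):* Suppose that $|U|\le u$ and $k-|D|\le\kappa$, for real numbers $u\ge\kappa\ge1$. For every integer $q\ge1$, the identification can be completed in $2q-1$ stages with at most $22q\kappa(u/\kappa)^{1/q}$ non-closing tests.

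*Proof:* Let $t=6\kappa(u/\kappa)^{1/q}$. While $|U|>t$, run Algorithm 1 with $\lambda=\lceil|U|/t\rceil\le2|U|/t$. Each phase makes at most $3t+4\kappa\le22\kappa(u/\kappa)^{1/q}$ non-closing tests. The number of suspects it leaves is at most

$$3\lambda\kappa\le6\kappa|U|/t=|U|\,(\kappa/u)^{1/q}.$$

After at most $q-1$ phases we have $|U|\le t$. One more stage tests the suspects individually. □

Theorem 1 follows from Lemma 7 with $u=n$ and $\kappa=k$, together with part 3) of Lemma 5. □

## Appendix B: Proof of Theorem 2

Write $u=|U|$ and $\kappa=k-|D|$, and let $\eta=2^{-11}$. While $\kappa>\epsilon k$, repeat the following step.

If $u\le256\kappa$, test the suspects individually and stop. Otherwise run Algorithm 1 with $\lambda=\lceil u/\kappa\rceil$, which makes at most $7\kappa$ non-closing tests. Let $p$ be the number of active pools. If $p\ge\eta\kappa$, also *search* all active pools in parallel.

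To search a pool, order its vertices so that every prefix is connected. Among the prefixes that end at a suspect, find the shortest positive one by binary search. Its last vertex is defective and is moved to $D$. A search takes at most $\lceil\log3\lambda\rceil\le\log\lambda+3$ tests. By Lemma 5, the searches find $p$ distinct new defectives.

*Number of tests.* Define

$$\Phi(u,\kappa)=\kappa\log(1+u/\kappa)+(5+7/\eta)\kappa,\qquad\Phi(u,0)=0 .$$

This function is nondecreasing in both arguments and concave in $\kappa$, and

$$\partial\Phi/\partial\kappa\ge\log(1+u/\kappa)+3+7/\eta .$$

We charge the non-closing tests of each step to $\Phi$.

- A step with searches lowers $\kappa$ by at least $p$. Since $\lambda\le1+u/\kappa$, it lowers $\Phi$ by at least $p(\log\lambda+3+7/\eta)\ge p(\log\lambda+3)+7\kappa$.
- A completed phase without searches leaves at most $3\lambda\eta\kappa\le u/256$ suspects. For $z=u/\kappa>256$ we have $1+z\ge128(1+z/256)$, so $\Phi$ falls by at least $7\kappa$.
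- A final step that tests individually, or halts within the phase, costs at most $256\kappa\le\Phi(u,\kappa)$.

The loop therefore makes at most $\Phi(n,k)=k\log N+O(k)$ non-closing tests.

If the loop ends with $1\le\kappa\le\epsilon k$, apply Lemma 7 with the bounds $n$ and $\epsilon k$ and with $q=\lceil\log(N/\epsilon)\rceil$. This adds at most $44\epsilon k\log N+O(k)$ non-closing tests and $O(\log(N/\epsilon))$ stages. The whole run has at most $f$ closing tests.

*Number of stages.* Each phase of the loop starts with $u>256\epsilon k$, so there are $O(\log(N/\epsilon))$ steps without searches. A step with searches multiplies $\kappa$ by at most $1-\eta$, so there are $O(\log(1/\epsilon))$ of these. Each takes $O(\log(N/\epsilon))$ stages, because $\lambda\le1+N/\epsilon$. Replacing $\epsilon$ by $\epsilon/44$ completes the proof. □

## Appendix C: Proofs of Lemmas 3, 4, and 6 and Theorem 3

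*Proof of Lemma 3:* Draw $y$ from $\pi$. Let $\gamma_v$ be the $\varpi$-step walk of $\Pi$ from $v$, conditioned to end at $y$. Since $\pi_y/\Pi^\varpi(v,y)\le2$, each trajectory is at most twice as likely for $\gamma_v$ as for the unconditioned walk. Stationarity gives $\sum_v\Pi^t(v,x)\le\pi_x/\pi_{\min}$. Hence

$$\sum_v\mathbb P(\gamma_v\text{ visits }x)\le2\sum_{t=0}^{\varpi}\sum_v\Pi^t(v,x)\le2(\varpi+1)\pi_{\mathsf{ratio}}.\qquad\square$$

*Proof of Lemma 4:* Apply Lemma 2 to $G$ with unit weights and $\Lambda=\lambda$. Then $|C|\ge(\lambda-1)|H|$.

For $v\in C$, the walk $\gamma_v$ visits $H$ unless $y$ lies in the crown component of $v$. For each value of $y$, this exception applies to at most $\lambda-1$ vertices. Taking expectations gives

$$(\lambda-1)(|H|-1)\le|C|-(\lambda-1)\le\xi|H| .$$

Since $\lambda-1>2\xi$, it follows that $|H|\le1$. If $H$ is empty, so is $C$, and the parts are the required clusters. If $|H|=1$, then $H\cup C$ is connected and has size in $[\lambda,\lambda+\xi]$, so it forms one more cluster. □

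*Proof of Lemma 6:* We have $\lambda=\lceil2\xi\rceil+2\le5\xi$. If $n<\lambda$, the empty family suffices. Otherwise draw pools independently by Algorithm 2.

Fix $\mathcal K$ and a family $Y$ of $4k$ clusters. Let $\theta_Z(y)$ be the probability that the probe of $Z$ meets $\mathcal K$, given $y$ and given that $Z$ is selected. At most $k$ clusters meet $\mathcal K$, and each cluster has at least $\lambda$ vertices. Therefore

$$\mathbb E\sum_Z\theta_Z(y)\le k+\frac1\lambda\sum_v\mathbb P(\gamma_v\text{ meets }\mathcal K)\le k+\frac{k\xi}{\lambda}\le\frac{3k}2 .$$

By Markov's inequality, $\sum_Z\theta_Z(y)\le3k$ with probability at least $1/2$. Fix such a $y$. The pool is then negative with probability $\prod_Z(1-\theta_Z/(6k))\ge1/2$.

Conditional on this product event, the selections remain independent, and $Z$ is selected with probability at least $(1-\theta_Z)/(6k)$. These probabilities sum over $Y$ to at least $(4k-3k)/(6k)=1/6$. Some cluster of $Y$ is thus selected with conditional probability at least $1-e^{-1/6}>1/7$.

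Altogether, one pool is negative and contains a cluster of $Y$ with probability at least $1/28$. There are at most $(eN)^k$ choices of $\mathcal K$ and at most $(eN)^{4k}$ choices of $Y$. With $T=\lfloor140k\ln(eN)\rfloor+1$ pools, the probability that some pair $(\mathcal K,Y)$ has no such pool is at most $(eN)^{5k}e^{-T/28}<1$.

Hence there is a family for which, for every $\mathcal K$, fewer than $4k$ clusters fail to lie in a negative pool. These clusters contain at most $4k\cdot3\lambda\le60k\xi$ vertices. □

*Proof of Theorem 3:* Test the family of Lemma 6, and let $U$ be the set of vertices in no negative pool. Testing $U$ individually and using Lemma 3 gives (4). Applying Lemma 7 instead, with $u=60k\xi$ and $\kappa=k$, gives (3) in $2q\le s$ stages. □

## Appendix D: Proofs of Theorem 4 and Part 3) of Corollary 1

Let $a_1,\dots,a_s$ and $b_1,\dots,b_s$ be positive integers such that $b_i$ divides $a_i$, and set $b_0=1$. We define rooted trees called *cells*.

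A level-$s$ cell is a single vertex, called a *leaf*. A level-$(i-1)$ cell consists of a path of $a_i/b_i$ level-$i$ *anchors*, each joined to the roots of its own $b_i$ level-$i$ cells. Its root is an end of the path. Thus a level-$(i-1)$ cell contains $a_i$ level-$i$ cells and has at most $(s-i+2)\,a_i\cdots a_s$ vertices.

Let $m=\lfloor k/(s+1)\rfloor$. For $k>s$ we have $m\ge k/(2(s+1))$.

*Lemma 8:* Let $k>s$. Suppose that $G$ contains $m$ disjoint level-0 cells, and that each of their cells of level at least 1 is joined to the rest of $G$ only by the edge to its anchor. Suppose also that $b_{i-1}a_i\ge\sigma$ for $1\le i\le s$. Then every randomized $s$-stage algorithm that succeeds with probability at least $3/4$ on every input makes, on some input, an expected number of tests of at least

$$m\sigma/16\ge k\sigma/(32(s+1)).\tag{5}$$

*Proof:* Independently in each level-0 cell, choose a uniform leaf $z$. Let $Z_1\supset\dots\supset Z_s=\{z\}$ be the cells containing it, and let $x_i$ be the anchor to which $Z_i$ is attached. Make $x_1,\dots,x_s$ defective, and let a fair coin decide whether $z$ is defective. There are at most $k$ defectives.

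Fix one level-0 cell and call a pool *local* if it is contained in that cell. Condition on the random bits of the algorithm and on the set $\mathcal K'$ of defectives outside the cell.

Define a *reference run* by answering the pools of stage $i$ according to $\mathcal K'\cup\{x_1,\dots,x_i\}$. The algorithm is taken to halt on histories for which it is undefined. We *cut off* the run just before any stage that would bring the total number of local pools above $\sigma/4$. The pools of stage $i$, and whether that stage is executed, depend only on $x_1,\dots,x_{i-1}$.

Say that a *hit* occurs if some executed stage $i$ has a pool contained in $Z_i$. Given $x_1,\dots,x_{i-1}$, the cell $Z_i$ is uniform over $b_{i-1}a_i\ge\sigma$ disjoint cells. Each local pool of stage $i$ therefore causes a hit with conditional probability at most $1/\sigma$. Summing over the executed stages gives $\mathbb P(\text{hit})\le1/4$.

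Suppose that no hit occurs. All defectives omitted from the reference answers of stage $i$ lie in $Z_i$. A pool of that stage which meets $Z_i$ is not contained in it, and so contains $x_i$. By induction, the real run agrees with the reference run in every executed stage.

If the reference run is cut off, the real run therefore makes more than $\sigma/4$ local tests. If it is not cut off, the output does not depend on the coin. Hits and cutoffs do not depend on the coin either, so in this case the algorithm errs with conditional probability at least $1/2$.

Now remove the conditioning. The error probability is at most $1/4$, so the probability of neither a hit nor a cutoff is at most $1/2$. A cutoff without a hit thus has probability at least $1/4$, and the expected number of local tests is at least $\sigma/16$. Summing over the $m$ disjoint cells proves (5). □

*A family of trees.* For powers of two $\sigma\ge b\ge1$, set

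$$a_i=\sigma/b_{i-1},\qquad b_i=\min\{b,a_i\},\qquad L=a_1\cdots a_s.\tag{6}$$

Then $a_1=\sigma$. If $b^2\le\sigma$, all later $a_i$ equal $\sigma/b$. If $b^2\ge\sigma$, they alternate as $\sigma/b,\ b,\ \sigma/b,\dots$ In both cases

$$L=\sigma^{j+1}(\sigma/b)^i\quad\text{for some }i,j\ge0\text{ with }i+2j=s-1,\tag{7}$$

and in the second case we may take $i\le1$.

Suppose that $L\le N$. Then $m$ level-0 cells have at most $m(s+1)L\le n$ vertices in total. Join their roots by a path, and prolong this path until there are exactly $n$ vertices. The resulting tree satisfies (5). Its maximum degree is at most $b+3$, so

$$f\le1+(k-1)(b+2)\le3kb.\tag{8}$$

*Proof of Theorem 4:* Let $\alpha$ be the least power of two with $\alpha\ge192(s+1)A$. We take $b=\sigma/\alpha$. For large $N_0$, both choices of $\sigma$ below satisfy $\sigma\ge\alpha^2$, so that $b^2\ge\sigma$. Whenever (5) and (8) hold, the required number of tests is at least

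$$Af+\frac{k\sigma}{64(s+1)}.\tag{9}$$

For part 1), let $q=\lceil s/2\rceil$. By (7), $L\le\alpha\sigma^q$. Let $\sigma$ be the largest power of two with $\alpha\sigma^q\le N$. Then $\sigma\ge\frac12(N/\alpha)^{1/q}$, and (9) gives the claim.

For part 2), let $q=\lfloor s/2\rfloor$, and let $\sigma$ be the largest power of two with $6s\alpha\sigma^q\le x$. Set $b_1=1$ and define $a_i,b_i$ by (6) for $i\ge2$. This shifts the previous sequence by one level, so $a_2\cdots a_s\le\alpha\sigma^q$. A level-1 cell together with its anchor therefore has $h\le2s\alpha\sigma^q\le x/3$ vertices. Set

$$a_1=\lfloor n/(mh)\rfloor\ge\lfloor N/x\rfloor\ge\lfloor x\rfloor\ge\sigma .$$

Take $m$ level-0 cells and add $n-ma_1h$ further vertices. Join the added vertices and all level-1 anchors into one clique. Lemma 8 applies to this graph. Deleting a clique vertex creates at most one additional component, so (8) still holds.

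To bound the congestion, choose the sink uniformly among the $ma_1$ level-1 anchors. Route each vertex to the clique along its tree, and then directly to the sink. The expected load of any vertex is at most $h+n/(ma_1)\le3h\le x$. Since $\sigma\ge\frac12(x/(6s\alpha))^{1/q}$, (9) gives the claim. □

*Proof of part 3) of Corollary 1:* This is a standard adversary argument. Place one defective in each of $k$ disjoint subpaths with $\lfloor N\rfloor$ vertices, and maintain an interval of candidates in each. Every pool has at most two boundary edges.

If $e_j$ boundary edges of stage $j$ lie within a candidate interval, keep a longest of the at most $e_j+1$ resulting subintervals. Every pool contains or avoids each kept subinterval, so all remaining choices give the same outcomes.

Identification requires $\prod_j(e_j+1)\ge\lfloor N\rfloor$ for each subpath. The inequality of arithmetic and geometric means gives

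$$2T_s\ge ks\big(\lfloor N\rfloor^{1/s}-1\big)=k\ln\lfloor N\rfloor\cdot\frac{e^\tau-1}{\tau},\qquad\tau=\frac{\ln\lfloor N\rfloor}s .$$

The path has $f\le k$, so $T_\infty=O(k\log N)$. Thus $T_s=O(T_\infty)$ forces $\tau=O(1)$. □

## Appendix E: Proof of Theorem 5

*Upper bound.* We first describe a phase that takes only one stage. Perform Step 1 of Algorithm 1. Let each piece choose $k$ adjacent heads, or all of them if there are fewer. For each head, bundle the pieces that chose it into groups of weight less than $2k\Lambda$, all but at most one of weight at least $k\Lambda$.

Simultaneously test every head, every part, and every group together with its head. Then update $D$ and $U$ as before. With $B$ as in Appendix A, there are at most $|H|+B$ groups. The phase thus makes at most $3B=3|U|/\lambda+3$ tests.

Suppose that the algorithm does not halt, so that $|D|<k$. Every remaining suspect lies in a set of one of three kinds.

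- It may lie in a positive part. These contain at most $3k\lambda$ suspects.
- It may lie in a piece that chose no negative head. Such a piece chose fewer than $k$ heads, hence all its adjacent heads, and so it is a component of $G-D$. These pieces contain at most $F\lambda$ suspects.
- Otherwise it lies in a group with a negative head, and that group contains a defective. There are at most $k^2$ such groups, containing at most $2k^3\lambda$ suspects.

Hence at most $F'\lambda$ suspects remain, where $F'=F+5k^3$.

Choose $(i,j)$ attaining $\Psi_s(F')$, and set $t=6\Psi_s(F')\ge k$. Run $i$ one-stage phases and $j$ phases of Algorithm 1, each with $\lambda=\lceil|U|/t\rceil$. Switch to individual testing as soon as $|U|\le t$.

The two kinds of phase multiply $|U|$ by at most $2F'/t$ and $6k/t$, respectively. After all of them,

$$|U|\le6^{i+j}\,nF'^{\,i}k^j/t^{i+j}\le t .$$

The algorithm uses at most $i+2j+1=s$ stages and $F+O(st)$ tests. Finally, $\Psi_s(F')\le5\Psi_s(F+k^3)$.

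*Lower bound.* Let $b$ be the largest power of two with $3kb\le F$. Let $\sigma$ be the largest power of two with $k\sigma\le\Psi_s(kb)$; we have $\sigma\ge1$ because $\Psi_s(kb)\ge k$. Then $kb\ge F/6$ and $k\sigma\ge\Psi_s(F)/12$.

Suppose first that $\sigma\ge b$. The inequality $k\sigma\le\Psi_s(kb)$ says that every expression in (7) is at most $N$. The tree of Appendix D therefore exists, and it has $f\le F$ by (8). Since $k\sigma\ge\max\{F/6,\Psi_s(F)/12\}$, (5) gives the claim.

If $\sigma<b$, then $\Psi_s(F)\le12k\sigma\le2F$. Take an $n$-vertex tree consisting of $F-k$ paths attached to a common center. It has $2F/3\le f\le F$, and Lemma 1 gives the claim. □

## Appendix F: Proof of Theorem 6

For a large integer $j$, let $J=2^j$, $d=64j^3$, and $\rho=8j^2$. The graph has a *core* clique on $\Omega=\{-1,1\}^d$. For each $a\in\Omega$ there are $J$ *gates* labeled $a$, each adjacent to all core vertices within Hamming distance $\rho$ of $a$. Every gate also has one pendant leaf.

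Set $k=2^{d-1}$. Then $n=(2J+1)2^d$ and $N=4J+2=2^{\Theta((\log n)^{1/3})}$.

*Fragmentation.* Let $|X|<k$, and let $\mu$ be the uniform measure on $\Omega$. Let $\phi(a)$ be the Hamming distance from $a$ to $\Omega\setminus X$, and put $S=\{a:\phi(a)>\rho\}$.

By the bounded differences inequality [13], $\phi$ deviates from its mean $\bar\phi$ by at least $t$ in a given direction with probability at most $e^{-2t^2/d}$. Hence

$$\mu(\Omega\setminus X)\,\mu(S)\le\exp\Big(-\tfrac2d\big(\bar\phi^{\,2}+\max\{\rho-\bar\phi,0\}^2\big)\Big)\le e^{-\rho^2/d}=e^{-j}\le\frac1J .$$

Since $\mu(\Omega\setminus X)\ge1/2$, at most $2\cdot2^d=4k$ gates have labels in $S$.

One component of $G-X$ contains the surviving core. Every other component is a leaf whose gate lies in $X$, or contains a gate with label in $S$. Thus $f\le1+(k-1)+4k=5k$. Theorem 1 gives $T_3\le5k+44k\sqrt N=O(n/\sqrt N)$.

*Two stages.* Fix a correct two-stage algorithm whose first stage has $t_1$ pools. Draw $\omega\in\Omega$ uniformly. Let $W$ be the set of core vertices $h$ with $\langle h,\omega\rangle\ge\sqrt d$. Call a gate labeled $a$ *exposed* if $\langle a,\omega\rangle\ge2\sqrt d$.

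The size of $W$ and the number of exposed gates do not depend on $\omega$. By the central limit theorem, for large $j$ we have $|W|\le2^d/6=k/3$, and at least $J2^d/50$ gates are exposed.

Suppose that a gate labeled $a$ is adjacent to the core vertex $h$. Then $\langle a-h,\omega\rangle$ is a sum of at most $\rho$ independent uniform terms $\pm2$. Hoeffding's inequality gives

$$\mathbb P(\text{the gate is exposed and }h\notin W)\le e^{-d/(8\rho)}=e^{-j}.\tag{10}$$

Independently draw a uniform set $R$ of $k/2$ gates, which is a fraction $1/(4J)$ of all gates. Set $\mathcal K=W\cup R$, so that $|\mathcal K|\le5k/6\le k-2$.

Say that a first-stage pool *serves* a gate if it is negative and contains the gate, or if it is a subset of the gate and its leaf. A pool with no core vertex serves only one gate.

Now consider a pool with a core vertex and $g$ gates. By connectivity, each of its gates has a core neighbor in the pool. If the pool is negative, that neighbor is outside $W$ and the pool avoids $R$. By (10) and independence, the expected number of exposed gates that the pool serves is at most

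$$g\,e^{-j}e^{-g/(4J)}\le4Je^{-j-1}\le1 .$$

For some choice of $(\omega,R)$, therefore, at least $J2^d/50-t_1$ gates are unserved. Let $v$ be such a gate and $z$ its leaf. Every first-stage pool containing $z$ contains $v$, and every first-stage pool containing $v$ is positive for $\mathcal K$.

Hence $\mathcal K$, $\mathcal K\cup\{v\}$, and $\mathcal K\cup\{v,z\}$ give the same first-stage outcomes and lead to the same second stage. Only the pool $\{z\}$ distinguishes the last two inputs, so this second stage contains $\{z\}$ for every unserved gate. The total number of tests on $\mathcal K$ is at least $J2^d/50\ge n/150$. □
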